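# Simulated Annealing with Feedback and Reheating: Sharp Speed Limits for Cooling to Temperature Zero

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kolonko and Tran proved that simulated annealing on a finite set has a limiting distribution if a temperature driven by the search converges to a positive value. We treat temperatures that converge stochastically to zero. The temperature may depend on the whole past and may rise by any amount at any time. Up to bounded fluctuations, its inverse may grow by at most $\Delta_n$ in step $n$, where $\Delta_n\downarrow0$ is deterministic.

Let $D>0$ be Catoni's difficulty of the landscape. If $\sum\Delta_n^{1+1/D}<\infty$, the probability of being optimal at time $n$ converges to the probability of visiting the optimal set infinitely often. If $n\Delta_n$ is nondecreasing and the series diverges, this fails for some schedule on each such landscape. The limit equals one under Hajek's condition, imposed pathwise, together with a second summability condition. The exponent of that condition is sharp over the class of Metropolis chains with integer costs and given critical depth at least two.

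KEYWORDS: SIMULATED ANNEALING, FEEDBACK, REHEATING, RARE TRANSITIONS, DRIFT CONDITIONS

## 1 Introduction

Simulated annealing searches for the minimum of a cost function $c$ on a finite set $S$. It proposes moves from an irreducible Markov matrix $G$ and accepts uphill moves with a probability that depends on a temperature $t$. With the Metropolis rule and $\beta=1/t$, the transition probabilities are

$$Q_\beta(x,y)=G(x,y)\,e^{-\beta(c(y)-c(x))^+},\qquad x\ne y. \tag{1}$$

Deterministic schedules $T_n\downarrow0$ are well understood. For weakly reversible $G$, Hajek [10] showed that the search converges in probability to the optimal set if and only if

$$\sum_n e^{-d^*/T_n}=\infty, \tag{2}$$

where $d^*$ is the depth of the deepest local minimum that is not global. Tsitsiklis [17] treated general chains with rare transitions. Catoni [4] and Trouvé [16] showed that the best failure probability after $N$ steps is $N^{-1/D+o(1)}$, where $D$ is the *difficulty* of the landscape.

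Less is known when the temperature reacts to the search. Theorem 1 of Kolonko and Tran [13] identifies the limit law when $T_n$ converges stochastically to a value $\vartheta_0$ at which the chain is irreducible and aperiodic. In annealing this means $\vartheta_0>0$, so the limit law keeps mass on non-optimal states. Bélisle [3] and Ghate and Smith [9] allow adaptive cooling to zero, but use globally reaching proposals, which remove the barriers.

The theory of adaptive Markov chain Monte Carlo of Roberts and Rosenthal [15] needs mixing times that are bounded in probability. Fort, Moulines and Priouret [7] relax this. They ask that the chain with frozen parameter equilibrate within $o(n)$ steps, and that the kernel hardly change meanwhile. At $T_n=d^*/\log n$ it takes about $n$ steps to leave the deepest well, so a bound on the mixing time cannot supply their hypothesis.

This paper carries the theorem of [13] over to $\vartheta_0=0$. Reheating is unrestricted, and the speed of cooling is limited. Suppose, for instance, that $1/T_n$ grows by at most $n^{-\gamma}$ per step. All such schedules that tend to zero and keep visiting the optimal set converge to it if and only if $\gamma>D/(1+D)$. Hajek's condition (2) guarantees these visits when $\gamma$ is close enough to one. For smaller $\gamma$, a schedule with reheating can satisfy (2) and never find the optimum.

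The main step is a Lyapunov function that is monotone in the temperature and satisfies a polynomial drift condition uniformly down to temperature zero. The passage from polynomial drift to return times is due to Jarner and Roberts [12] and Douc et al. [6], and was used for adaptive chains in [2]. Parameter-dependent Poisson equations appear in [1]. We also use the graph formulas of Freidlin and Wentzell [8] and Howard's policy improvement [11].

Section 2 sets up the model and Section 3 states the main theorem. Section 4 gives conditions under which the optimum is found, and applies them to the recursion of [13]. Section 5 shows that the speed limits are sharp. A summary follows in Section 6, and the proofs are in the appendix.

## 2 An Annealing Scheme with a Speed Limit

We write $f\asymp g$ if $f/g$ lies between two positive constants.

**Definition**

(i) A function $f:[0,\infty)\to(0,\infty)$ is *regular of order* $r\in\mathbb R$ if $\log f$ is Lipschitz and, for some $\eta>0$,
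$$(\log f)'(\beta)=-r+O(e^{-\eta\beta})\quad\text{almost everywhere.}$$
In particular, $e^{r\beta}f(\beta)$ has a positive finite limit.

(ii) A *landscape* is a family $(Q_\beta)_{\beta\ge0}$ of Markov matrices on a finite set $S$, irreducible and aperiodic for $\beta>0$. Each off-diagonal entry is regular or identically zero.

(iii) An *annealing process* is a sequence $(X_n,T_n)_{n\ge0}$ in $S\times(0,\infty)$, adapted to a filtration $(\mathcal F_n)$, such that with $\beta_n:=1/T_n$
$$\mathbf P[X_{n+1}=y\mid\mathcal F_n]=Q_{\beta_n}(X_n,y).$$
We call $(T_n)$ the *schedule*.

(iv) Let $\Delta_n>0$ be deterministic and nonincreasing, with limit zero. The schedule *obeys the speed limit* $(\Delta_n)$ if there is a constant $K\ge0$ such that, almost surely,
$$\beta_n-\beta_m\le K+\sum_{k=m}^{n-1}\Delta_k\qquad\text{for all }m\le n. \tag{3}$$

The matrices (1) form a landscape for every irreducible $G$ and every nonconstant $c$. No Markov property of $(X_n,T_n)$ is assumed. Condition (3) is one-sided, so the temperature may jump upwards at any time. The constant $K$ admits staircase schedules and arbitrarily fast bounded oscillations of $\beta_n$.

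Let $\pi_\beta$ be the stationary law of $Q_\beta$. By Lemma 1 in the appendix, $\pi_\beta(x)$ is regular. Let $U(x)\ge0$ be its order. The *optimal set* is $S^*:=\{x: U(x)=0\}$.

For $x\notin S^*$, let $e_\beta(x)$ be the probability that the chain $Q_\beta$ started at $x$ reaches $S^*$ before returning to $x$. It is also regular, and its order $d(x)\ge0$ is the *depth* of $x$. Put

$$H(x):=U(x)+d(x),\qquad d^*:=\max_{x\notin S^*}d(x),\qquad D:=\max_{x\notin S^*}\frac{d(x)}{U(x)}.$$

We assume throughout that there is a trap, that is, $S^*\ne S$ and $d^*>0$.

These constants have their usual meaning for the Metropolis chain. The *height* of a $G$-path is the largest cost on it. The matrix $G$ is *weakly reversible* if, whenever $y$ can be reached from $x$ at height at most $h$, so can $x$ from $y$. If this holds and $\min c=0$, then

$$U=c,\qquad H(x)=\text{the least height of a path from $x$ to }S^*. \tag{4}$$

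This is well known (see [5]), and Section A.7 contains a short proof. Depth is often defined as the climb needed to reach a cheaper state. Concatenating such paths shows that both notions give the same $d^*$ and $D$, so these are the constants of Hajek and Catoni.

## 3 Convergence of the Solution Process at Temperature Zero

Let $Q_\infty$ and $\pi_\infty$ be the limits of $Q_\beta$ and $\pi_\beta$ as $\beta\to\infty$. The law $\pi_\infty$ is stationary for $Q_\infty$ and has support $S^*$. Hence $S^*$ is closed under $Q_\infty$. Define

$$R:=[X_n\in S^*\text{ for infinitely many }n].$$

**Theorem 1**

*Assume that*

(i) *$T_n\to0$ stochastically, and*

(ii) *the schedule obeys a speed limit with $\sum_n\Delta_n^{1+1/D}<\infty$.*

*Then*

(a) $\displaystyle\lim_{n\to\infty}\mathbf P(X_n\in S^*)=\mathbf P(R)$.

(b) *If moreover $\mathbf P(R)=1$ and the restriction of $Q_\infty$ to $S^*$ is irreducible and aperiodic, then*
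$$\lim_{n\to\infty}\mathbf P(X_n=x)=\pi_\infty(x)\qquad\text{for all }x\in S.$$

The proof is in Section A.2.

Part (b) is the conclusion of [13, Theorem 1] at $\vartheta_0=0$. Its assumption on $Q_\infty$ holds whenever the optimum is unique. Part (a) needs no such assumption. It says that under the speed limit, the obviously necessary condition $\mathbf P(R)=1$ is also sufficient for convergence to $S^*$.

The exponent has the following heuristic explanation. A visit to a well of depth $d$, whose bottom lies $U$ above the optimum, lasts about $e^{\beta d}$ steps. The feedback can lock the search in only if this exceeds the reaction time $1/\Delta_n$. At such temperatures the well is entered at a rate of at most about $e^{-\beta(d+U)}\le\Delta_n^{1+U/d}$. Condition (ii) makes these rates summable for all wells.

## 4 Feedback Schedules that Find the Optimum

We now give conditions for $\mathbf P(R)=1$. Call the sum of the orders of $Q_\beta(x,y)$ along a path its *total climb*. For (1) this is the sum of the cost increases. Let $L$ be the least number such that every state has a path to $S^*$ of total climb at most $L$.

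**Theorem 2**

*Let the schedule obey a speed limit $(\Delta_n)$.*

(a) *If $\sum_ne^{-L/T_n}=\infty$ almost surely, then $\mathbf P(R)=1$.*

(b) *There is a number $q>1$, depending only on the landscape, with the following property. If $\sum_n\Delta_n^q<\infty$ and Hajek's condition (2) holds almost surely, then $\mathbf P(R)=1$.*

(c) *For (1) with integer costs one may take $q=d^*/(d^*-1)$ if $d^*\ge2$, and any $q>1$ if $d^*=1$.*

Part (a) is elementary, while part (b) reaches Hajek's constant. Together with Theorem 1, part (b) shows that (2) and $T_n\to0$ imply convergence to $S^*$ on every landscape, as soon as $\Delta_n=n^{-1+o(1)}$.

The next theorem applies this to the recursion of [13], with the constant minimal temperature replaced by a vanishing one.

**Theorem 3**

*Let $\frac12<\gamma\le1$, $B\ge d^*$ and $\theta_n:=B/\log(n+2)$. Let $T_0\ge\theta_0$ be fixed and*
$$T_{n+1}:=\max\{\theta_{n+1},\,T_n-\xi_{n+1}\},$$
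*where $(\xi_n)$ is adapted and satisfies the following conditions:*

(i) *$|\xi_n|\le Cn^{-\gamma}$ for a constant $C$;*

(ii) *for each $\varepsilon>0$ there is $\kappa_\varepsilon>0$ such that, for all $n$, $\mathbf E[\xi_{n+1}\mid\mathcal F_n]\ge\kappa_\varepsilon(n+1)^{-\gamma}$ on $[T_n>\varepsilon]$.*

*Then $T_n\to0$ almost surely. If $\gamma>\max\{D/(1+D),\,1/q\}$, and in particular if $\gamma=1$, then $\mathbf P(X_n\in S^*)\to1$.*

As an example, take the rule of [13, Theorem 3] for the chain (1). It sets $\xi_n=n^{-\gamma}$ if the candidate is no worse than the current state. Otherwise it sets $\xi_n=n^{-\gamma}(Z_n-\delta\alpha_n)$, where $\alpha_n$ is the acceptance probability, $Z_n$ is the acceptance indicator and $0\le\delta<1$. Conditions (i) and (ii) hold with $C=1$ and $\kappa_\varepsilon=(1-\delta)\exp(-(\max c-\min c)/\varepsilon)$.

The rule of [13, Theorem 4] is not covered. Its steps contain the factor $1/\alpha_n$, which is unbounded near temperature zero.

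## 5 Sharpness of the Speed Limits

Faster feedback can defeat annealing in two ways. The first is to capture the search in a well, and it is available on every landscape.

**Theorem 4**

*Let $\Delta_n\downarrow0$, let $n\Delta_n$ be nondecreasing and let $\sum_n\Delta_n^{1+1/D}=\infty$. For any starting values there is a schedule with $0\le\beta_{n+1}-\beta_n\le\Delta_n$ such that, almost surely,*
$$T_n\to0\qquad\text{and}\qquad\sum_ne^{-a/T_n}=\infty\ \text{ for every }a>0,$$
*and such that $\mathbf P(R)=1$, but*
$$\liminf_{n\to\infty}\mathbf P(X_n\in S^*)=0.$$

The second way uses reheating. The schedule is hot only while the search is away from the exit of a well, so (2) holds without providing an escape.

**Theorem 5**

*Let $0<h<d$ and $u>0$. Consider (1) on $S=\{1,\dots,5\}$ with costs*
$$u,\quad u+h,\quad u,\quad u+d,\quad 0,$$
*where $G(x,y)=\frac12$ for $|x-y|=1$ and $G(1,1)=G(5,5)=\frac12$. Here $d^*=d$ and $D=d/u$. For $X_0=1$ there is a schedule with $\beta_{n+1}-\beta_n\le(n+1)^{-h/d}$ such that $T_n\to0$ and (2) hold almost surely, but with positive probability the optimum is never visited.*

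For $h=d-1$ this shows that the exponent in Theorem 2(c) cannot be increased when $d^*\ge2$. Since $u$ is arbitrary, it also shows that condition (ii) of Theorem 1 cannot replace the summability condition in Theorem 2(b).

**Corollary**

*Let $\Delta_n=(n+1)^{-\gamma}$ with $0<\gamma\le1$. Consider the schedules that obey this speed limit and tend to zero stochastically. Call such a schedule successful if $\mathbf P(X_n\in S^*)\to1$.*

(a) *On a given landscape, all of them with $\sum e^{-L/T_n}=\infty$ a.s. are successful if and only if $\gamma>D/(1+D)$.*

(b) *Let $m\ge1$ be an integer. All of them with (2) a.s. are successful on all landscapes (1) with integer costs and $d^*=m$ if and only if $\gamma>m/(m+1)$.*

(c) *All of them with (2) a.s. are successful on all landscapes if and only if $\gamma=1$.*

*For a general speed limit with $n\Delta_n$ nondecreasing, the criterion in (c) is that $\sum\Delta_n^r<\infty$ for every $r>1$.*

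Sufficiency follows from Theorems 1 and 2. In (b) we use that $U$ is integer-valued, so that $D\le m$, and that $1-1/m<m/(m+1)$. Necessity follows from Theorem 4. For (b) and (c), apply it to a path of three states with costs $u,\,u+d,\,0$, which has $d^*=d$ and $D=d/u$.

## 6 Summary

The convergence theorem for feedback schedules extends to temperature zero, with unrestricted reheating, under a limit on the speed of cooling. For schedules that keep visiting the optimal set, and for speed limits with $n\Delta_n$ nondecreasing, the exact condition on each landscape is $\sum\Delta_n^{1+1/D}<\infty$. Hajek's condition guarantees these visits under a second speed limit, whose exponent is sharp over the class of integer costs.

Two questions remain open. We have not determined the best exponent $q$ for each individual landscape. Nor do we describe how the mass is divided among the optimal states when $Q_\infty$ is reducible or periodic on $S^*$.

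## Appendix

Put $p:=1+1/D$. The letter $C$ denotes finite constants that may change from line to line. They may depend on the landscape, on $K$ and on $\Delta_0$, but not on time or temperature.

We use Lévy's extension of the Borel–Cantelli lemma. It states that for uniformly bounded $Y_k\ge0$ adapted to $(\mathcal G_k)$, the series $\sum Y_k$ and $\sum\mathbf E[Y_k\mid\mathcal G_{k-1}]$ almost surely converge or diverge together.

### A.1 Auxiliary results

For positive weights $w=(w(x,y))$ define
$$\mathcal L^w_\beta f(x):=\sum_{y\ne x}w(x,y)Q_\beta(x,y)\,(f(y)-f(x)).$$
Let $\Gamma^w_\beta$ be the inverse of $-\mathcal L^w_\beta$ on functions that vanish on $S^*$. It has nonnegative entries and a positive diagonal. For $w\equiv1$ we write $\Gamma_\beta$. This is the Green function of $Q_\beta$ killed on $S^*$, and $\Gamma_\beta(x,x)=1/e_\beta(x)$.

**Lemma 1**

a) *Finite sums, products, quotients and maxima of regular functions are regular.*

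b) *Given finitely many bounded regular functions $f$, there is a nonincreasing function $\chi\ge1$ on $[0,\infty)$ such that each $\chi f$ is nonincreasing.*

c) *The stationary probabilities and hitting probabilities of $Q_\beta$, and the entries of $\Gamma^w_\beta$, are regular or identically zero. For $\Gamma^w_\beta$, the vanishing entries, the orders and the exponent $\eta$ do not depend on $w$.*

**Proof:** a) Products and quotients are clear. The logarithmic derivative of a sum is a weighted mean of those of its terms. Terms of non-minimal order have exponentially small weight. In a maximum such terms eventually play no role. In each case the new $\eta$ depends only on the old exponents and orders.

b) Bounded regular functions have order $r\ge0$. Take $\chi(\beta)=\exp(Ce^{-\eta\beta})$ with $\eta$ small and $C$ large.

c) By the matrix tree theorem ([8, Chapter 6, §3], [5]), each of these quantities is a quotient of two sums of products of off-diagonal rates. The sums run over sets of forests determined by the transition graph alone. Now apply a). ∎

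The time reversal $\hat Q_\beta(x,y):=\pi_\beta(y)Q_\beta(y,x)/\pi_\beta(x)$ is again a landscape. Its Green function satisfies $\pi_\beta(x)\Gamma_\beta(x,y)=\pi_\beta(y)\hat\Gamma_\beta(y,x)$. Since $\hat\Gamma_\beta(y,x)\le\hat\Gamma_\beta(x,x)=\Gamma_\beta(x,x)$, we obtain

$$\frac{\Gamma_\beta(x,y)}{\pi_\beta(y)}\le\frac{\Gamma_\beta(x,x)}{\pi_\beta(x)}\asymp e^{\beta H(x)}\qquad(x,y\notin S^*). \tag{5}$$

For a schedule with (3), put
$$b_n:=\min_{m\le n}\Big(\beta_m+\sum_{k=m}^{n-1}\Delta_k\Big).$$
This process is positive and adapted, and

$$b_n\le\beta_n\le b_n+K,\qquad b_{n+1}\le b_n+\Delta_n. \tag{6}$$

The next lemma absorbs the difference between $\beta_n$ and $b_n$.

**Lemma 2**

*Let $b\mapsto f_b(x)$ be regular for each $x\notin S^*$. There are functions $v_b$ on $S$, vanishing on $S^*$, with the following properties for $x\notin S^*$. The map $b\mapsto v_b(x)$ is regular, $v_b(x)\asymp\Gamma_bf_b(x)$, and*
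$$Q_\beta v_b(x)\le v_b(x)-f_b(x)\qquad\text{whenever }b\le\beta\le b+K.$$

**Proof:** The logarithms of the nonzero off-diagonal entries are Lipschitz. So there is $M\ge1$ such that, for $b\le\beta\le b+K$, we have $Q_\beta-I=\mathcal L_b^{w}$ for some weights $w$ in $[1/M,M]$.

Let $W$ be the finite set of weights with values in $\{1/M,M\}$, and put
$$v_b(x):=\max_{w\in W}\Gamma_b^wf_b(x).$$
Lemma 1 gives the first two properties.

Fix $b$ and omit it from the notation. Choose $w\in W$ that maximizes $\sum_x\Gamma^wf(x)$, and let $\varphi:=\Gamma^wf$. Define $w'(x,y):=M$ if $\varphi(y)>\varphi(x)$, and $w'(x,y):=1/M$ otherwise. Then $\mathcal L^{w'}\varphi\ge\mathcal L^{w''}\varphi$ for all weights $w''$ in $[1/M,M]$.

In particular, $g:=\mathcal L^{w'}\varphi+f$ is nonnegative off $S^*$, and $\Gamma^{w'}f=\varphi+\Gamma^{w'}g$. The maximality of $w$ forces $g=0$. Hence $\mathcal L^{w''}\varphi\le-f$ off $S^*$ for all such $w''$. Applying $\Gamma^{w''}$ gives $\varphi\ge\Gamma^{w''}f$. Thus $\varphi=v_b$, and the inequality follows. ∎

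### A.2 Proof of Theorem 1

**Lemma 3**

*There are functions $V_b\ge0$ on $S$ and constants $A,\kappa>0$ such that, for $0\le b\le b'$ and $b\le\beta\le b+K$,*

a) $V_b\le V_{b'}\le e^{A(b'-b)}V_b$,

b) *$Q_\beta V_b\le V_b-\kappa V_b^{1-1/p}$ off $S^*$,*

c) *$Q_\beta V_b\le C$ on $S^*$.*

**Proof:** 1. Apply Lemma 2 with $f_b:=1/\pi_b$. By (5), the sum $\Gamma_bf_b(x)$ is at most $|S|$ times its diagonal term. Hence $v_b(x)\asymp e^{bH(x)}$ for $x\notin S^*$, and by regularity
$$\frac{d}{db}\log v_b(x)=H(x)+O(e^{-\eta b}).$$
Put $V_b:=\exp(C_0(1-e^{-\eta b}))\,v_b$. For large $C_0$, the logarithmic derivative of $V_b(x)$ is nonnegative and bounded. This proves a). Also $v_b\le V_b\le Cv_b$.

2. The definition of $D$ gives $U(x)\ge H(x)/(1+D)=(1-1/p)H(x)$. Therefore $f_b(x)\asymp e^{bU(x)}$ is at least $\kappa V_b(x)^{1-1/p}$ for some $\kappa>0$. Now b) follows from Lemma 2.

3. For $y\notin S^*$, stationarity gives
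$$\sum_{x\in S^*}\pi_b(x)Q_b(x,y)=\pi_b(y)-\sum_{x\notin S^*}\pi_b(x)Q_b(x,y).$$
Multiply by $\Gamma_bf_b(y)$ and sum over $y\notin S^*$. This yields
$$\sum_{x\in S^*}\pi_b(x)\,Q_b\Gamma_bf_b(x)=\sum_{y\notin S^*}\pi_b(y)f_b(y)\le|S|.$$
On $S^*$ the probabilities $\pi_b(x)$ are bounded away from zero. Since $V_b\le C\,\Gamma_bf_b$, and $Q_\beta\le MQ_b$ off the diagonal, c) follows. ∎

**Lemma 4**

*Let the schedule obey (3). For $m\ge0$ and $t\ge1$, on the event $[X_m\in S^*]$,*
$$\mathbf P[X_{m+1},\dots,X_{m+t}\notin S^*\mid\mathcal F_m]\le C\,(t^{-p}+\Delta_m^p).$$

**Proof:** 1. Suppose first that $t\Delta_m\le1$. Put
$$\tau:=\min\{j\ge1:X_{m+j}\in S^*\},\qquad Z_j:=e^{-A\Delta_mj}\,V_{b_{m+j}}(X_{m+j}).$$
By (6) and Lemma 3a), for all $n\ge m$ we have pathwise
$$V_{b_{n+1}}(X_{n+1})\le e^{A\Delta_m}V_{b_n}(X_{n+1}).$$
This holds however large the reheating is. Lemma 3c) now gives $\mathbf E[Z_1\mid\mathcal F_m]\le C$. With $\kappa_1:=\kappa e^{-A}/p$, Lemma 3b) gives, for $1\le j<t$,
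$$\mathbf E[Z_{j+1}\mid\mathcal F_{m+j}]\le Z_j-p\kappa_1Z_j^{1-1/p}\qquad\text{on }[\tau>j].$$

2. The function $\Phi(z,s):=(z^{1/p}+\kappa_1s)^p$ is increasing and concave in $z\ge0$ for $s\ge0$. By concavity of $z^{1/p}$,
$$(z-p\kappa_1z^{1-1/p})^{1/p}\le z^{1/p}-\kappa_1$$
whenever $z>0$ and the expression in parentheses is nonnegative. Jensen's inequality therefore gives
$$\mathbf E[\Phi(Z_{j+1},j)\mid\mathcal F_{m+j}]\le\Phi(Z_j,j-1)\qquad\text{on }[\tau>j].$$
Iterating, we obtain
$$(\kappa_1(t-1))^p\,\mathbf P[\tau>t\mid\mathcal F_m]\le\mathbf E[\Phi(Z_t,t-1)\mathbf 1_{[\tau>t]}\mid\mathcal F_m]\le\mathbf E[Z_1\mid\mathcal F_m]\le C.$$
Thus the probability is at most $Ct^{-p}$. For $t=1$ this bound is trivial.

3. If $t\Delta_m>1$ and $\Delta_m\le1$, apply step 2 with $\lfloor1/\Delta_m\rfloor$ in place of $t$. If $\Delta_m>1$, there is nothing to prove. ∎

**Proof of Theorem 1:** 1. Fatou's lemma gives $\limsup_n\mathbf P(X_n\in S^*)\le\mathbf P(R)$.

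2. Let $\nu_n$ be the law of $X_n$. By (i) and bounded convergence,
$$\varepsilon_n:=\mathbf E\max_x\|Q_{\beta_n}(x,\cdot)-Q_\infty(x,\cdot)\|_1\to0.$$
Since $S^*$ is closed under $Q_\infty$, we have $\mathbf P(X_m\in S^*,X_{m+1}\notin S^*)\le\varepsilon_m$.

3. Fix $N$ and $J$, and let $n>N+J$. Split the event $[X_n\notin S^*]$ according to the last time $m\in[N,n)$ at which $X_m\in S^*$, if there is one. Use step 2 when $n-m\le J$, and Lemma 4 otherwise. This gives
$$\mathbf P(X_n\notin S^*)\le\mathbf P(X_N,\dots,X_n\notin S^*)+\sum_{m=n-J}^{n-1}\varepsilon_m+C\sum_{t>J}t^{-p}+C\sum_{m\ge N}\Delta_m^p.$$
Let $n\to\infty$, and then $J,N\to\infty$. The first term tends to $1-\mathbf P(R)$. The others vanish by step 2, by $p>1$ and by (ii). This proves (a).

4. We have $\|\nu_{n+1}-\nu_nQ_\infty\|_1\le\varepsilon_n$. Hence $\|\nu_{n+j}-\nu_nQ_\infty^j\|_1\to0$ for each fixed $j$. Under the assumptions of (b), $\nu_n(S^*)\to1$, so
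$$\limsup_n\|\nu_n-\pi_\infty\|_1\le\max_{x\in S^*}\|Q_\infty^j(x,\cdot)-\pi_\infty\|_1.$$
The right side tends to zero as $j\to\infty$. ∎

### A.3 Proof of Theorem 2

**Proof:** 1. From each state there is a simple path to $S^*$ of total climb at most $L$. By (3), $\beta_{n+j}\le\beta_n+K+|S|\Delta_0$ for $j\le|S|$. Hence
$$\mathbf P[X_{n+j}\in S^*\text{ for some }0\le j<|S|\mid\mathcal F_n]\ge C^{-1}e^{-L\beta_n}.$$
Lévy's lemma, applied along each residue class modulo $|S|$, proves (a).

2. For (b), apply Lemma 2 with $f_b\equiv e^{-d^*b}$. Since $\Gamma_b(x,y)\le\Gamma_b(y,y)\le Ce^{d^*b}$, the functions $v_b(x)$ are bounded. The derivative of a bounded regular function decays exponentially. Hence there are $\eta\in(0,d^*)$ and $C_1$ with
$$|v_{b'}(x)-v_b(x)|\le C_1|e^{-\eta b'}-e^{-\eta b}|\qquad\text{for all }b,b',x. \tag{7}$$
By Lemma 1c), $\eta$ can be chosen independently of $K$. Put $q:=d^*/(d^*-\eta)$.

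3. The function $F_b(x):=v_b(x)+C_1(1-e^{-\eta b})$ is nonnegative and bounded. By (7) it is nondecreasing in $b$, and
$$F_{b'}\le F_b+2C_1\eta\,\Delta\, e^{-\eta b}\qquad\text{whenever }b'\le b+\Delta.$$
On $[X_n\notin S^*]$, we obtain from (6), Lemma 2 and Young's inequality
$$\begin{aligned}
\mathbf E[F_{b_{n+1}}(X_{n+1})\mid\mathcal F_n]&\le F_{b_n}(X_n)-e^{-d^*b_n}+2C_1\eta\,\Delta_ne^{-\eta b_n}\\
&\le F_{b_n}(X_n)-\tfrac12e^{-d^*b_n}+C\Delta_n^q.
\end{aligned}$$

4. Let $\tau_N$ be the first visit to $S^*$ at or after time $N$. Summing the last inequality and using $b_n\le\beta_n$ gives
$$\mathbf E\sum_{N\le n<\tau_N}e^{-d^*\beta_n}\le C+C\sum_n\Delta_n^q<\infty.$$
By (2), $\tau_N$ is almost surely finite for every $N$. This proves (b).

5. For integer costs, $d^*$ is an integer. Each $\Gamma_b^wf_b(x)$ is then a bounded rational function of $e^{-b}\in(0,1]$, and so it is Lipschitz in $e^{-b}$. The same is true of the maximum $v_b(x)$. Thus (7) holds for every $\eta\in(0,1]$. Taking $\eta=1$ if $d^*\ge2$, and any $\eta<1$ if $d^*=1$, proves (c). ∎

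### A.4 Proof of Theorem 3

**Proof:** 1. The first step adapts the supermartingale argument of [13, Theorem 2]. Fix $\varepsilon>0$ and put $Y_n:=(T_n-\varepsilon)^+$. Once $\theta_{n+1}\le\varepsilon$, we have $Y_{n+1}\le|Y_n-\xi_{n+1}|$. Therefore
$$\mathbf E[Y_{n+1}^2\mid\mathcal F_n]\le Y_n^2-2\kappa_\varepsilon(n+1)^{-\gamma}Y_n+C^2(n+1)^{-2\gamma}.$$
The last terms are summable. By the almost supermartingale theorem [14], $Y_n^2$ converges and $\sum(n+1)^{-\gamma}Y_n<\infty$ almost surely. As $\gamma\le1$, the limit is zero. Since $\varepsilon$ was arbitrary, $T_n\to0$ almost surely.

2. The lower bound $T_n\ge\theta_n$ gives $e^{-d^*/T_n}\ge1/(n+2)$, so (2) holds. It also gives
$$\beta_{n+1}-\beta_n=\frac{T_n-T_{n+1}}{T_nT_{n+1}}\le\frac{C(n+1)^{-\gamma}}{\theta_{n+1}^2}.$$
So for every $\gamma'\in(0,\gamma)$ the schedule obeys a speed limit $C'(n+1)^{-\gamma'}$. Choose $\gamma'>\max\{1/p,1/q\}$ and apply Theorems 1 and 2(b). ∎

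### A.5 Proof of Theorem 4

**Lemma 5**

*Fix $z\notin S^*$. There is a constant $C_2$ such that the following statements hold for every deterministic nondecreasing sequence $(\beta_n)_{n\ge m}$ and every $a>0$. Here $\nu_n$ is the law of $X_n$.*

a) *If $\nu_m\ge a\pi_{\beta_m}$, then $\nu_n\ge a\pi_{\beta_n}/C_2$ for all $n\ge m$.*

b) *If $X_m=z$, the probability of ever visiting $S^*$ is at most $C_2\sum_{n\ge m}e^{-d(z)\beta_n}$.*

c) *If $\nu_m\ge a\pi_{\beta_m}$ and $\sum_ne^{-H(z)\beta_n}=\infty$, then $z$ is visited at some time $n\ge m$ with probability at least $a/C_2$.*

**Proof:** Let $\varphi_\beta(x)$ be the probability that the chain $Q_\beta$ started at $x$ hits $S^*$ before $z$, counting time zero. Let $\hat\varphi_\beta$ be the same probability for $\hat Q_\beta$, and put $\mu_\beta:=\pi_\beta\hat\varphi_\beta$. By Lemma 1, choose $\chi$ so that $\chi\pi_\beta$, $\chi\varphi_\beta$ and $\chi\mu_\beta$ are nonincreasing in $\beta$. Let $a':=a/\chi(0)$.

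a) Since $\pi_\beta Q_\beta=\pi_\beta$, induction gives $\nu_n\ge a'\chi(\beta_n)\pi_{\beta_n}$.

b) Off $S^*$ we have $Q_\beta\varphi_\beta=\varphi_\beta+e_\beta(z)\mathbf 1_{\{z\}}$. So until $S^*$ is hit, the conditional expected increment of $\chi(\beta_n)\varphi_{\beta_n}(X_n)$ is at most $\chi(0)e_{\beta_n}(z)$. This process starts at zero and is at least one on $S^*$. Optional stopping proves b).

c) Put $k_\beta:=\pi_\beta(z)e_\beta(z)\asymp e^{-H(z)\beta}$. We have $\mu_\beta Q_\beta=\pi_\beta\cdot\hat Q_\beta\hat\varphi_\beta$ and $\hat\Gamma_\beta(z,z)=\Gamma_\beta(z,z)$. Hence:

- $\mu_\beta Q_\beta=\mu_\beta$ off $S^*\cup\{z\}$;
- $\mu_\beta Q_\beta(z)=k_\beta$, while $\mu_\beta(z)=0$;
- $\mu_\beta Q_\beta\le\mu_\beta=\pi_\beta$ on $S^*$.

Total mass is conserved, so the total loss on $S^*$ equals $k_\beta$. Choose $C_3$ with $\pi_\beta\ge1/C_3$ on $S^*$, and put $\rho_n:=\min\{1,C_3k_{\beta_n}\}$. Then $\mu_{\beta_n}Q_{\beta_n}\ge(1-\rho_n)\mu_{\beta_n}$.

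Let $\sigma$ be the first visit to $z$ at or after time $m$, and put $\Pi_n:=\prod_{j=m}^{n-1}(1-\rho_j)$. By induction,
$$\mathbf P(X_n=y,\ \sigma>n)\ge a'\,\Pi_n\,\chi(\beta_n)\mu_{\beta_n}(y)\qquad\text{for all }y.$$
Consequently
$$\mathbf P(\sigma=n+1)\ge a'\Pi_nk_{\beta_n}\ge\frac{a'}{C_3}(\Pi_n-\Pi_{n+1}).$$
Since $\sum\rho_n=\infty$, we have $\Pi_n\to0$. Summation gives $\mathbf P(\sigma<\infty)\ge a'/C_3$. ∎

**Proof of Theorem 4:** 1. Choose $z\notin S^*$ with $d:=d(z)=DU(z)$. Then $H(z)=pd$. Choose $\varepsilon>0$ with $C_2\varepsilon(\Delta_0+2/d)\le\frac12$, and define $\ell_n$ by
$$e^{-d\ell_n}=\varepsilon\Delta_n.$$
Then $\ell_n\uparrow\infty$ and $\sum e^{-H(z)\ell_n}=\varepsilon^p\sum\Delta_n^p=\infty$.

The nondecreasing sequence $n\Delta_n$ is unbounded, since otherwise $\sum\Delta_n^p$ would converge. Choose $n_0$ with $dn\Delta_n\ge2$ for $n\ge n_0$. For these $n$,
$$0\le\ell_{n+1}-\ell_n\le d^{-1}\log(1+1/n)\le\Delta_n/2. \tag{8}$$

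2. An *attempt* starts at a time $m$, in a state $x$, with an inverse temperature $b$. We condition on the past up to time $m$.

First keep the value $b$ until a deterministic time $m_1>\max\{m,n_0\}$ such that $Q_b^{m_1-m}(x,\cdot)\ge\pi_b/2$ and $\ell_{m_1}\ge b$. From then on use
$$\beta_{n+1}:=\min\{\beta_n+\Delta_n,\ell_{n+1}\}.$$
By (8) and $\sum\Delta_n=\infty$, we have $\beta_n=\ell_n$ from a deterministic time $m_2$ on.

By Lemma 5a) and c), there is a deterministic $m_3$ such that $z$ is visited during $[m_2,m_3]$ with probability at least $1/(4C_2^2)$. If there is no such visit, the attempt ends at $m_3$. Otherwise, from the first such visit $\sigma$ on, use $\beta_{n+1}:=\beta_n+\Delta_n$. In this case the attempt ends only if $S^*$ is reached.

3. In this last phase, monotonicity of $n\Delta_n$ gives $\beta_n\ge\ell_\sigma+\sigma\Delta_\sigma\log(n/\sigma)$. By Lemma 5b), the conditional probability of reaching $S^*$ is at most
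$$C_2\varepsilon\Delta_\sigma\sum_{n\ge\sigma}(n/\sigma)^{-d\sigma\Delta_\sigma}\le C_2\varepsilon\Delta_\sigma\Big(1+\frac{2}{d\Delta_\sigma}\Big)\le\frac12.$$
Thus every attempt has conditional probability at least $1/(8C_2^2)$ of never ending.

Start a new attempt whenever one ends. Under this rule, from any starting point, almost surely $\beta_n\to\infty$ and $X_n\notin S^*$ for all large $n$.

4. We now build the schedule in rounds, starting at $N_1:=0$. In round $k$, run the rule of step 3 from time $N_k$ until a deterministic time $n_k>N_k$ with
$$\mathbf P(X_{n_k}\notin S^*,\ \beta_{n_k}\ge k)\ge1-1/k.$$
Then keep the temperature constant until a deterministic time $N_{k+1}$ with
$$N_{k+1}-n_k\ge\exp\Big(k\beta_0+k\sum_{i<n_k}\Delta_i\Big).$$
This pause contributes at least one to $\sum_ne^{-k\beta_n}$. Hence $\sum_ne^{-a\beta_n}=\infty$ for every $a$, and $\mathbf P(R)=1$ by Theorem 2(a). The sequence $\beta_n$ is nondecreasing and unbounded in probability, so it tends to infinity almost surely. Finally, $\mathbf P(X_{n_k}\in S^*)\le1/k$. ∎

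### A.6 Proof of Theorem 5

**Proof:** 1. Let $\gamma:=h/d$ and $\Delta_n:=(n+1)^{-\gamma}$. Fix $\lambda\in(1,1/\gamma)$ and define $\lambda'\in(0,1)$ by
$$\gamma\lambda+(1-\gamma)\lambda'=1. \tag{9}$$
Define a *cold curve* $\bar\ell_n$ for $n\ge3$, *hot levels* $\ell_j$ and lengths $\Lambda_j$ by
$$e^{d\bar\ell_n}=n(\log n)^{\lambda},\qquad e^{d\ell_j}=2^jj^{\lambda'},\qquad\Lambda_j:=\lceil(2^jj^\lambda)^\gamma\rceil.$$
A *normal step* is $\beta_{n+1}:=\min\{\beta_n+\Delta_n,\bar\ell_{n+1}\}$.

Start with $\beta_0=\beta_1=\beta_2=1$, followed by normal steps. Since $\bar\ell_{n+1}-\bar\ell_n=o(\Delta_n)$, these steps eventually reach the cold curve and then follow it. Let $j_0$ be large, and in particular so large that this has happened before time $2^{j_0}$.

For $j\ge j_0$, cut the block $[2^j,2^{j+1})$ into *slots* of length between $\Lambda_j$ and $2\Lambda_j$. At the first time in the first half of a slot at which $X_n=1$, lower $\beta_n$ to $\ell_j$. Keep this value while the chain stays in state 1, but for at most $\lceil e^{h\ell_j}\rceil$ steps. We call this a *hot phase*. At all other times take normal steps.

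The hot phase lasts $o(\Lambda_j)$ steps, and the return to the cold curve takes $O(2^{\gamma j}\log j)=o(\Lambda_j)$ steps. So both end inside the slot.

If state 5 is ever visited, abandon this rule and use $\beta_{n+1}:=\min\{\beta_n+\Delta_n,d^{-1}\log(n+1)\}$ from then on. In that case (2) holds. In all cases $\beta_{n+1}-\beta_n\le\Delta_n$ and $\beta_n\to\infty$.

2. We show that (2) also holds almost surely if state 5 is never visited. In block $j$ we have $\beta_n\le\bar\ell_n$, so $Q_{\beta_n}(3,2)\ge1/(C\Lambda_j)$. From each of the states 2, 3 and 4, the chain therefore reaches state 1 within three steps with conditional probability at least $1/(C\Lambda_j)$. Hence it visits $\{1,5\}$ in the first half of a slot with conditional probability bounded away from zero.

A hot phase attains its full length with conditional probability at least $\frac12$. It then contributes at least
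$$\omega_j:=e^{(h-d)\ell_j}=(2^jj^{\lambda'})^{\gamma-1}$$
to the series (2). By (9), the sum of $\omega_j$ over all slots of block $j$ is
$$\asymp2^j\omega_j/\Lambda_j\asymp1/j.$$
For each slot, take the variable that equals $\omega_j$ if the slot contains a full hot phase or state 5 has been visited by its end, and zero otherwise. By Lévy's lemma the sum of these variables diverges almost surely. This proves the claim.

3. With positive probability the chain stays in state 1 up to time $2^{j_0}$. After that, its first entrance to state 4 must be made from state 3. Each such step has conditional probability $\frac12e^{-d\beta_n}$.

When $X_n=3$, the schedule is either on the cold curve or returning to it. One return in block $j$ contributes at most
$$e^{-d\ell_j}\sum_{i\ge0}e^{-di\Delta_{2^{j+1}}}\le C\,2^{(\gamma-1)j}j^{-\lambda'}$$
to $\sum e^{-d\beta_n}$. Block $j$ has at most $2^{(1-\gamma)j}j^{-\gamma\lambda}$ slots, and $\gamma\lambda+\lambda'=1+\gamma\lambda'$ by (9). So the conditional probability of ever entering state 4 is at most
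$$\sum_{n\ge2^{j_0}}\frac1{n(\log n)^\lambda}+C\sum_{j\ge j_0}j^{-1-\gamma\lambda'}.$$
This is less than one for large $j_0$. State 5 can be reached only through state 4, which completes the proof. ∎

### A.7 Proof of (4)

**Proof:** 1. Let $\psi:=U-c$. Along an edge of $G$, the stationary flow $\pi_\beta(x)Q_\beta(x,y)$ has order $\psi(x)+\max\{c(x),c(y)\}$.

Suppose that the set $E$ on which $\psi$ is minimal is not all of $S$. By weak reversibility, the lowest edge leaving $E$ and the lowest edge entering $E$ have the same height. The flow into $E$ then has strictly larger order than the flow out of $E$, which contradicts stationarity. So $\psi$ is constant. Since $\min U=\min c=0$, we get $U=c$.

2. Let $x\notin S^*$, and let $h$ be the least height of a path from $x$ to $S^*$. Let $\varphi(y)$ be the probability of hitting $x$ before $S^*$ from $y$. By stationarity,
$$\pi_\beta(x)e_\beta(x)=\sum_y\pi_\beta(y)\varphi(y)(\varphi-Q_\beta\varphi)(y)=\tfrac12\sum_{y,y'}\pi_\beta(y)Q_\beta(y,y')(\varphi(y)-\varphi(y'))^2.$$
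Along a simple path of height $h$, the function $\varphi$ falls from one to zero. Hence $\pi_\beta(x)e_\beta(x)\ge C^{-1}e^{-\beta h}$.

3. The reverse bound is trivial if $h=c(x)$. Otherwise, an excursion from $x$ that reaches $S^*$ must leave the set of states reachable from $x$ at height less than $h$. Every edge leaving this set has height at least $h$. The expected number of steps $y\to y'$ in an excursion from $x$ is $\pi_\beta(y)Q_\beta(y,y')/\pi_\beta(x)$. Thus $\pi_\beta(x)e_\beta(x)\le Ce^{-\beta h}$, and $H(x)=h$. ∎
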